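# Boosting the Area Under the ROC Curve Privately: A Threshold at 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a differentially private weak ranker can be boosted privately, and show that the answer changes when its area under the ROC curve passes $3/4$. Above $3/4$, a pairwise vote among its rankings achieves area arbitrarily close to 1. Below $3/4$, boosting is impossible, even for half-planes. A second threshold, at $7/8$, determines when logarithmically many voters suffice.

## 1 Introduction

**Background.** Long and Servedio [19] proved that a ranker whose AUC (area under the ROC curve) is slightly above $1/2$ can be boosted to AUC $1-\epsilon$. Their booster cuts each weak ranking at a threshold and then boosts the resulting classifiers.

A differentially private algorithm cannot always make this cut. Suppose the examples lie on a line, with the positives to the right of the negatives. The natural order has AUC 1 and needs no data, but the number of examples needed to classify privately grows without bound with the size of the domain [3]. Under privacy, then, ranking is easier than classification, and the reduction of [19] is unavailable. Are weak and strong ranking still equivalent?

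**Our Results.** We require sample sizes that do not depend on the domain. As usual, the privacy parameter $\delta$ should be small compared with the reciprocal of the sample size. Our boosters output a rule that compares two items by polling the weak rankings. Sorting any test list with this rule preserves its AUC in expectation [1].

- Every private weak ranker with AUC above $3/4$ can be privately boosted to AUC $1-\epsilon$ (Theorem 6). Nothing is assumed about the target or the hypotheses.
- Half-planes through the origin can be privately ranked with AUC arbitrarily close to $3/4$, and no private algorithm does better, whether or not it is a booster (Theorem 11).
- The comparison rule cannot in general be replaced by a scoring function, however close to 1 the weak AUC is (Theorem 12).
- Above $7/8$, a majority of $O(\log(1/\epsilon))$ weak rankings suffices and can be found efficiently and privately. Below $7/8$, every voting rule can be forced to use $\Omega(1/\epsilon)$ rankings (Theorems 3 and 5).

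Theorem 6 is information-theoretic. Its booster evaluates the weak ranker's output probabilities, and its constant is an iterated tower of exponentials. We do not know an efficient booster between $3/4$ and $7/8$.

**Related work.** Classifiers can be boosted privately from any advantage, as shown by Dwork, Rothblum and Vadhan [12] and by Bun, Carmosino and Sorrell [5]. Bun, Livni and Moran [7] gave an information-theoretic booster that also reduces $\delta$, by way of the Littlestone dimension. That route is closed here, since the example on the line has unbounded Littlestone dimension. RankBoost [15] adds up numerical scores, so it uses more than the order that each weak ranker gives to a pair. Learning a comparison rule and then sorting with it goes back to Cohen, Schapire and Singer [9]. We know of no earlier work on boosting private weak rankers.

**Methods.** The only obstacle to a good voting rule is a conflict: two positive–negative pairs $(u,v)$ and $(u',v')$ such that each voter is right on exactly one. These four points form four positive–negative pairs, so a ranking with AUC above $3/4$ on them resolves the conflict. We cannot privately train on four individuals. However, Lemma 7 shows that a private ranker trained on suitable coarse neighborhoods of these points also performs well on much finer ones. The same lemma gives both impossibility theorems.

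Lemma 7 uses the Ramsey method of Bun [4] and Alon, Livni, Malliaris and Moran [3], which was extended to trees in [13]. Its truncation to an $L^2$ inner product also appears in work of Dharangutte and Sanyal [10]. Our neighborhoods are built by repeated refinement, as in the strong regularity lemma [2]. To publish the voters we combine max-information [21], correlated sampling [16, 6], and the histogram method of [7].

**Outline.** Section 2 sets up the model, and Section 3 treats majority votes. Section 4 shows that good voters exist above $3/4$, and Section 5 collects them privately. Section 6 proves the impossibility results.

## 2 Preliminaries

**Rankings and comparators.** The domain $X$ is finite, but no sample bound will depend on it. A *distribution* $\mathcal D=(\mathcal D^+,\mathcal D^-)$ consists of two probability measures on $X$ with disjoint supports. A *pair* is a positive point followed by a negative point, and pairs are measured by $\mathcal D^+\times\mathcal D^-$. A *reweighting* of $\mathcal D$ is any $(\mu,\nu)$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\mathcal D^+$ and $\operatorname{supp}\nu\subseteq\operatorname{supp}\mathcal D^-$.

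A *comparator* is a map $g:X^2\to\{0,\frac12,1\}$ with $g(u,v)+g(v,u)=1$. We put
$$\mathrm{AUC}(g;\mathcal D)=\mathbf E_{u\sim\mathcal D^+,\,v\sim\mathcal D^-}[g(u,v)].$$
A scoring function $h:X\to\mathbf R$ gives the comparator that equals 1 when $h(u)>h(v)$ and $\frac12$ on ties, so this extends the usual AUC. Ailon and Mohri [1] proved that, on any list of positives and negatives, randomized QuickSort with comparator $g$ produces an order whose expected AUC on the list equals that of $g$.

Given linear orders $h_1,\dots,h_T$, the *pattern* $\sigma(u,v)\in\{-1,1\}^T$ of two distinct points records which orders put $u$ above $v$. A *voting rule* is a comparator whose value depends only on the pattern.

**Private weak rankers.** A sample of size $m$ is an element $(u_1,v_1,\dots,u_m,v_m)$ of $X^{2m}$. It is drawn from $\mathcal D$ by taking $m$ independent pairs. An algorithm $A$ is *$(\alpha,\delta)$-private* [11] if
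$$\Pr[A(S)\in E]\le e^\alpha\Pr[A(S')\in E]+\delta$$
for all events $E$ and all samples $S,S'$ differing in one coordinate.

**Definition 1** *A* weak ranker for $\mathcal D$ with AUC $a$ and sample size $m$ *is an algorithm that, given a sample of size $m$ from any reweighting of $\mathcal D$, returns a scoring function whose expected AUC on that reweighting is at least $a$.*

Breaking ties at random affects neither privacy nor expected AUC, so we assume that weak rankers return linear orders. Throughout, $0<\epsilon\le1/2$.

We use two standard tools, the exponential mechanism and stable histograms, each combined with a Chernoff bound.

**Lemma 2** *Let $\alpha,\beta,\delta,\rho,\eta\in(0,1)$.*

*(a) ([20]) Given a set $\mathcal G$ of at least two comparators and a sample of size $O(\log|\mathcal G|/(\alpha\eta^2))$, an $(\alpha,0)$-private algorithm selects one whose expected AUC is within $\eta$ of the best.*

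*(b) ([18, 8]) Given $O(\log(2/(\beta\rho\delta))/(\alpha\rho))$ independent draws from any probability measure on a finite set, an $(\alpha,\delta)$-private algorithm returns a list of $O(1/\rho)$ elements. With probability at least $1-\beta$, the list contains every element of mass at least $\rho$.*

## 3 Boosting by majority vote

We start with the range in which a booster for classifiers can be applied directly to pairs.

**Theorem 3** *Let $A$ be an $(\alpha,\delta)$-private weak ranker for $\mathcal D$ with AUC $\frac78+\gamma$ and sample size $m$. There is an efficient $(\alpha,\delta)$-private algorithm that calls $A$ only $T=O(\log(1/\epsilon)/\gamma^2)$ times, such that the majority vote of the returned orders has expected AUC at least $1-\epsilon$. Its sample size is $O(m^2\log^2(1/\epsilon)/(\epsilon\gamma^3))$.*

The weak ranker's guarantee concerns only product measures on pairs. The next lemma extends it to the others.

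**Lemma 4** *Let $\pi$ be a probability measure on pairs, with marginals $\mu$ and $\nu$. If a linear order $h$ is wrong with probability $q$ under $\pi$, then $q^2\le2(1-\mathrm{AUC}(h;\mu,\nu))$.*

**Proof:** Draw $(u,v)$ and $(u',v')$ independently from $\pi$. If $h$ is wrong on both, the lower of $u,u'$ lies below both $v$ and $v'$. Thus $h$ is wrong on $(u,v')$ or on $(u',v)$, and each of these has law $\mu\times\nu$. □

**Proof of Theorem 3:** We boost by filtering, in the manner of Freund [14]. Put $\kappa=4\gamma\le\frac12$, and let $T$ be the least even integer with $\frac\epsilon2(1+\kappa^2)^{T/2}\ge1$. For a pair $p$, let $s_t(p)$ be 1 if the $t$-th order is right on $p$ and $-1$ otherwise. Define functions of $p$ by
$$Z_0=\epsilon/2,\qquad w_t=Z_{t-1}\mathbf 1[Z_{t-1}<1],\qquad Z_t=Z_{t-1}-\kappa w_t(s_t-\kappa).$$
All the $Z_t$ are positive.

Round $t$ takes $2m$ fresh groups of $N=\lceil8\kappa mT/\epsilon\rceil$ pairs and accepts each pair $p$ with probability $w_t(p)$. From each group it keeps the first accepted pair, or the first pair if none is accepted. It runs $A$ on the positives kept from the first $m$ groups and the negatives kept from the other $m$. Given the earlier outputs, an example affects one coordinate of one call and is never used again. The algorithm is therefore $(\alpha,\delta)$-private.

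Condition on the earlier rounds and let $W=\mathbf E_p[w_t]$. If every group accepts a pair, $A$ receives a sample from the marginals of $\pi\propto w_t\cdot(\mathcal D^+\times\mathcal D^-)$. By Lemma 4 and Jensen's inequality, $\mathbf E_\pi[s_t]$ then has expectation at least $1-\sqrt{1-8\gamma}\ge\kappa$. So the expected increase of $\mathbf E_p[Z_t]$ in this round is at most
$$2\kappa W\cdot2m(1-W)^N\le4\kappa m/N\le\epsilon/(2T).$$
Hence $\mathbf E[Z_T]\le\epsilon$.

Suppose at least half the orders are wrong on $p$. Either $Z_t(p)$ reaches 1 before the last round and stops changing, or
$$Z_T(p)\ge\tfrac\epsilon2\big[(1+\kappa^2+\kappa)(1+\kappa^2-\kappa)\big]^{T/2}\ge1.$$
Markov's inequality finishes the proof. □

The constant $7/8$ cannot be lowered, even with other voting rules.

**Theorem 5** *For $0<\gamma<\frac18$ and $\alpha,\delta\in(0,1)$ there is an $m$ such that the following holds for all $\epsilon\le\frac19$. Some $\mathcal D$ has an $(\alpha,\delta)$-private weak ranker with AUC $\frac78-\gamma$ and sample size $m$, for which every voting rule with AUC at least $1-\epsilon$ needs $\Omega(\gamma/\epsilon)$ of its outputs.*

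**Proof:** Let $n=\lfloor1/(9\epsilon)\rfloor$. Let $\mathcal D^+$ and $\mathcal D^-$ be uniform on points $u_j$ and $v_j$, respectively, for $j=\pm1,\dots,\pm n$.

On a reweighting $(\mu,\nu)$, the weak ranker uses Lemma 2(b) to find a list $J$ of $O(1/\gamma)$ indices. With probability at least $1-\gamma/2$, this list includes every $j$ with $\mu(u_j)\ge\gamma$. For each $i\in[n]$ the ranker marks one of $i,-i$ at random, and it then unmarks all members of $J$. Unmarked positives go at the top and unmarked negatives at the bottom. The marked indices go in the middle in random order, with $v_j$ immediately above $u_j$.

A pair $(u_j,v_{j'})$ with $j\ne j'$ is misordered with probability at most $1/8$. When $J$ is as described, the pairs $(u_j,v_j)$ contribute error at most $\frac12\sum_{j\notin J}\mu(u_j)\nu(v_j)\le\gamma/2$. So the expected AUC is at least $\frac78-\gamma$.

Take any collection of outputs whose lists contain at most $n/2$ indices in total. For at least $n/2$ values of $i$, the pairs $(u_i,v_i)$ and $(u_{-i},v_{-i})$ have opposite patterns, so the values of any voting rule on them sum to 1. Its error is at least $(n/2)/(2n)^2>\epsilon$. □

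## 4 From AUC above 3/4 to strong AUC

This section and the next prove the main result.

**Theorem 6** *For all $m,\alpha,\gamma,\epsilon>0$ there is a constant $K$ with the following property. Let $A$ be an $(\alpha,\delta)$-private ranking algorithm with sample size $m$ and $\delta\le\gamma/(32m)$. For all $\alpha',\delta'\in(0,1)$ there is an $(\alpha',\delta')$-private algorithm, with sample size at most $K\log(2/\delta')/\alpha'$, that outputs a voting rule over outputs of $A$. The rule has expected AUC at least $1-\epsilon$ on every $\mathcal D$ for which $A$ is a weak ranker with AUC $\frac34+\gamma$. If $\delta=0$, one may also take $\delta'=0$, with sample size at most $K/\alpha'$.*

**Training at coarse scales and testing at fine ones.** Let $z$ be a random variable with finitely many values. Let $\mu_1,\dots,\mu_n,\nu_1,\dots,\nu_n$ be probability measures on $X$ that may depend on $z$. For $t\in[n]^{2m}$, let $S_t$ be a sample whose coordinates are independent given $z$, with $u_r\sim\mu_{t_{2r-1}}$ and $v_r\sim\nu_{t_{2r}}$. For an algorithm $A$ that outputs comparators, define
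$$F(t;i,j)=\mathbf E\big[\mathrm{AUC}(A(S_t);\mu_i,\nu_j)\big].$$
For $H\subseteq[n]$, let $\mu_H$ and $\nu_H$ be the uniform mixtures of the measures indexed by $H$. The average of $F$ over $H^{2m+2}$ is exactly the expected AUC of $A$ when trained and tested on $(\mu_H,\nu_H)$.

**Lemma 7** *For all $m,\alpha,\eta>0$ there is an $n$, depending on nothing else, for which the following holds. Suppose $A$ is $(\alpha,\delta)$-private and the average of $F$ over $H^{2m+2}$ is at least $a$ for every nonempty $H\subseteq[n]$. Then there are $t$ and distinct $i,j>\max t$ with $F(t;i,j)\ge a-4m\delta-\eta$.*

**Proof:** Choose $\kappa>0$ and an integer $B\ge3$ so that
$$\kappa+4m\Big(2\kappa+\frac{\pi e^\alpha}{\ln B-1}\Big)\le\eta.$$
Color each $(2m+2)$-subset of $[n]$ by the values of $F$ on all its orderings, rounded down to multiples of $\kappa$. For large $n$, Ramsey's theorem gives a set $H$ on which $F$ varies by at most $\kappa$ among tuples of distinct elements with the same order type. We take $|H|\ge B+2m$, and large enough that a random tuple has a repeated entry with probability at most $\kappa$.

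Some tuple of distinct elements of $H$ has $F\ge a-\kappa$. We can move its two test indices above all its training indices in at most $4m$ changes of order type. Each change exchanges a test index with an adjacent training index. Let $\Delta$ be the absolute difference of $F$ on two tuples whose types are related in this way. It suffices to prove
$$\Delta\le\delta+2\kappa+\frac{\pi e^\alpha}{\ln B-1}.\tag{1}$$

Fix the other $2m$ indices so that elements $e_1<\dots<e_B$ of $H$ are available for the two being exchanged. Let $Q_b$ be the law of $(z,A(S_t))$ when the training index is $e_b$. Let $\psi_c(z,g)\in[0,1]$ be the AUC of $g$ when the test index is $e_c$. The corresponding value of $F$ is $\mathbf E_{Q_b}[\psi_c]$, and the two order types are $b<c$ and $b>c$.

A training index affects only one coordinate of the sample, so $Q_b(E)\le e^\alpha Q_1(E)+\delta$ for every event $E$. Put $\phi_b=\min(Q_b/Q_1,e^\alpha)$ on the support of $Q_1$. Then $Q_b-\phi_bQ_1$ is a nonnegative measure of mass at most $\delta$, and therefore
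$$0\le\mathbf E_{Q_b}[\psi_c]-\mathbf E_{Q_1}[\phi_b\psi_c]\le\delta.$$
After multiplication by a common sign, the numbers $\mathbf E_{Q_1}[\phi_b\psi_c-\phi_c\psi_b]$ for $b<c$ are thus all at least $\Delta-2\kappa-\delta$.

Hilbert's inequality [17] states that $|\sum_{b\ne c}x_by_c/(c-b)|\le\pi\|x\|_2\|y\|_2$. Applying it pointwise and integrating gives
$$(\Delta-2\kappa-\delta)\sum_{b<c}\frac1{c-b}\le\pi e^\alpha B.$$
The sum is at least $B(\ln B-1)$, which proves (1). □

**Constructing the scales.** For a probability measure $P$ on linear orders, let $f_P(u,v)$ be the probability that $h\sim P$ puts $u$ above $v$.

**Lemma 8** *For every $P$, $\mathcal D$ and $\zeta>0$, there are a partition of $X$ and a function $\tilde f$, constant on products of cells, with $\mathbf E_{\mathcal D^+\times\mathcal D^-}|f_P-\tilde f|\le\zeta$. The number of cells is bounded in terms of $\zeta$ alone.*

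**Proof:** By a variance bound, the average of the comparators of $\lceil\zeta^{-2}\rceil$ independent draws from $P$ has expected $L^1$ distance at most $\zeta/2$ from $f_P$. Fix draws that achieve this.

Greedily cut each drawn order into at most $4/\zeta+2$ intervals, each of which is a single point or has $\mathcal D^+$-mass at most $\zeta/2$. The two points of a pair are distinct, so they share an interval with probability at most $\zeta/2$. Comparing intervals in place of points therefore changes each comparator by at most $\zeta/2$ in $L^1$. Take the common refinement of these partitions. □

Fix $A$ and $\mathcal D$ as in Theorem 6. Call a quantity *bounded* if it has an upper bound depending only on $m,\alpha,\gamma,\epsilon$.

**Lemma 9** *There are a set $G$ of pairs of mass at least $1-\epsilon/4$, a family $\mathcal L$ of bounded size, and a bounded $M_1$ such that:*

*(a) each $P\in\mathcal L$ is the law of $A(S)$ for $S\sim\Pi$, where $\Pi$ is a product measure on $X^{2m}$ with $\Pi\le M_1(\mathcal D^+\times\mathcal D^-)^m$;*

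*(b) for all $p,p'\in G$, some $P\in\mathcal L$ has $f_P(p)+f_P(p')\ge1+2\gamma$.*

**Proof:** Take $n$ from Lemma 7 with $\eta=\gamma/4$. We define successively finer partitions $\mathcal P_1=\{X\},\mathcal P_2,\dots,\mathcal P_n$.

A cell of $\mathcal P_\ell$ is *heavy* for $\mathcal D^+$ if its $\mathcal D^+$-mass is at least $\epsilon/(16n|\mathcal P_\ell|)$. A *positive piece* at level $\ell$ is $\mathcal D^+$ conditioned on such a cell. Negative pieces are defined likewise. Consider the product measures on samples in which each coordinate is an equal mixture of two pieces, possibly identical, of the appropriate sign and of level at most $\ell$. Let $\mathcal L_\ell$ be the family of the resulting laws of $A(S)$.

Let $\mathcal P_{\ell+1}$ be the common refinement of $\mathcal P_\ell$ and the partitions given by Lemma 8 for all $P\in\mathcal L_\ell$, with
$$\zeta_\ell=\frac{\epsilon\eta}{16n^3|\mathcal L_\ell|}.$$
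By induction, all these partitions and families have bounded size. Put $\mathcal L=\mathcal L_n$. Then (a) holds with $M_1=(16n|\mathcal P_n|/\epsilon)^{2m}$.

For a positive $u$, write $\mathcal D_i[u]$ for $\mathcal D^+$ conditioned on the cell of $u$ in $\mathcal P_i$, and similarly for negatives. Let $f_P^{ij}(u,v)$ be the mean of $f_P$ under $\mathcal D_i[u]\times\mathcal D_j[v]$. If $P\in\mathcal L_\ell$ and $i,j>\ell$, this conditional expectation leaves the function $\tilde f$ of Lemma 8 unchanged. Hence $\mathbf E|f_P-f_P^{ij}|\le2\zeta_\ell$.

Let $G$ consist of the pairs $(u,v)$ such that every cell of $u$ is heavy for $\mathcal D^+$, every cell of $v$ is heavy for $\mathcal D^-$, and
$$|f_P(u,v)-f_P^{ij}(u,v)|\le\eta\quad\text{for all }\ell<n,\ P\in\mathcal L_\ell,\ i,j>\ell.\tag{2}$$
The heaviness conditions exclude mass at most $\epsilon/8$. By Markov's inequality and a union bound, so does (2).

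Now let $p=(u,v)$ and $p'=(u',v')$ lie in $G$, and set
$$\mu_i=\tfrac12(\mathcal D_i[u]+\mathcal D_i[u']),\qquad\nu_i=\tfrac12(\mathcal D_i[v]+\mathcal D_i[v']).$$
Every $(\mu_H,\nu_H)$ is a reweighting of $\mathcal D$, so Lemma 7 applies with constant $z$ and $a=\frac34+\gamma$. With $\ell=\max t$, it gives $P\in\mathcal L_\ell$ and $i,j>\ell$ such that
$$f_P^{ij}(u,v)+f_P^{ij}(u',v')+f_P^{ij}(u,v')+f_P^{ij}(u',v)\ge3+4\gamma-16m\delta-4\eta.$$
The last two terms on the left are each at most 1. By (2),
$$f_P(p)+f_P(p')\ge1+4\gamma-16m\delta-6\eta\ge1+2\gamma.\qquad\square$$

## 5 Collecting the voters privately

We would like to publish draws from every $P\in\mathcal L$. Simply running $A$ that many times is unsafe, since each run may reveal an example with probability about $m\delta$. We will publish only orders that many independent samples could have produced. Write $A_S(h)=\Pr[A(S)=h]$.

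**Lemma 10** *There is a $\rho_0>0$, depending only on $m,\alpha,\gamma,\epsilon$, such that each $P\in\mathcal L$ is within total variation distance $\gamma/4$ of a probability measure $P^\circ$ satisfying*
$$\Pr_{S\sim(\mathcal D^+\times\mathcal D^-)^m}\big[A_S(h)\ge P^\circ(h)/8\big]\ge\rho_0\quad\text{for every }h.$$

**Proof:** Let $\Pi$ be the product measure that defines $P$. Draw $S\sim\Pi$ and $h\sim A_S$. Let $P_r$ be the conditional law of $h$ given the first $r$ coordinates of $S$, so that $P_0=P$ and $P_{2m}=A_S$.

Independence and privacy give $P_r(E)\le e^\alpha P_{r-1}(E)+\delta$. For $E=\{h:P_r(h)>2e^\alpha P_{r-1}(h)\}$, this implies $P_r(E)\le2\delta$. So the ratio $Y=A_S(h)/P(h)$ exceeds $M=(2e^\alpha)^{2m}$ with probability at most $4m\delta$.

Call $h$ in the support of $P$ *common* if $\Pr[Y>M\mid h]\le\frac12$. The other orders have $P$-mass at most $8m\delta\le\gamma/4$. Let $P^\circ$ be $P$ conditioned on the common orders, and note that $P^\circ\le2P$.

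For a fixed common $h$, the conditional law of $S$ has density $Y$ with respect to $\Pi$. Therefore
$$\tfrac12\le\mathbf E_\Pi\big[Y\mathbf 1[Y\le M]\big]\le\tfrac14+M\,\Pi[Y\ge\tfrac14].$$
By Lemma 9(a), any $\rho_0\le1/(4MM_1)$ works for common $h$. For other $h$ the claim is trivial. □

**Proof of Theorem 6:** The booster has parameters $R,\lambda,\rho$, chosen below in terms of $m,\alpha,\gamma,\epsilon$ alone. It runs as follows.

1. Draw independent exponential variables $e_{r,h}$ of mean 1, one for each $r\le R$ and each linear order $h$. Call these the *clocks*.
2. Split part of the data into samples of size $m$. A sample $S$ *nominates* each $h$ with $e_{r,h}\le8\lambda A_S(h)$ for some $r$. It submits a uniformly random nominee, or a blank if it has none.
3. Apply Lemma 2(b) to the submissions, with parameters $\rho,\alpha',\delta'$ and $\beta=\epsilon/12$. This yields a list of $T=O(1/\rho)$ orders.
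4. On fresh data, apply Lemma 2(a) with parameters $\alpha'$ and $\eta=\epsilon/4$ to the at most $3^{2^T}$ voting rules over the list.

Each example affects either one submission or step 4 only, so the booster is $(\alpha',\delta')$-private. Lemma 2 gives the stated sample size.

*A good rule exists.* For $P\in\mathcal L$ and $r\le R$, let $h_{P,r}$ minimize $e_{r,h}/P^\circ(h)$. For each $P$, these orders are independent draws from $P^\circ$, and each minimum is exponential with mean 1.

Let $G'$ consist of those $p\in G$ such that, for every $P\in\mathcal L$, the fraction of $h_{P,1},\dots,h_{P,R}$ that are right on $p$ is at least $f_{P^\circ}(p)-\gamma/4$. Choose $R$ with $|\mathcal L|e^{-R\gamma^2/8}\le\epsilon/4$. By Hoeffding's inequality, $G'$ has expected mass at least $1-\epsilon/2$.

Given $p,p'\in G'$, take $P$ from Lemma 9(b). The fractions of the orders $h_{P,r}$ that are right on $p$ and on $p'$ sum to at least $1+2\gamma-\gamma>1$. So one of these orders is right on both. Consequently, if the list contains all the $h_{P,r}$, no two pairs of $G'$ have opposite patterns, and some voting rule is right on all of $G'$.

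*The list contains these orders.* Choose $\lambda$ with $|\mathcal L|Re^{-\lambda}\le\epsilon/12$. Except with probability $\epsilon/12$, all the minima above are at most $\lambda$. By Lemma 10, a random sample then nominates any given $h_{P,r}$ with probability at least $\rho_0$.

Averaged over the clocks, a sample has at most $8\lambda R$ nominees. So, except with probability $\epsilon/12$ over the clocks, a random sample has at most $W=96\lambda R/\epsilon$ nominees in expectation. It then has more than $2W/\rho_0$ nominees with probability at most $\rho_0/2$.

Fix clocks for which both events hold. The submissions are independent and identically distributed, and each $h_{P,r}$ is submitted with probability at least $\rho=\rho_0^2/(4W)$. Step 3 finds all of them except with probability $\epsilon/12$.

The expected AUC is therefore at least $1-\epsilon/2-3\epsilon/12-\epsilon/4=1-\epsilon$.

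*The case $\delta=0$.* Here $P^\circ=P\le e^{2\alpha m}A_{S_0}$ for any fixed $S_0\in X^{2m}$. Replace the constant 8 by $e^{2\alpha m}$ in the nomination rule, and let the list be the nominees of $S_0$, truncated to $12e^{2\alpha m}\lambda R/\epsilon$ entries. It contains all the $h_{P,r}$ except with probability $\epsilon/6$. Only step 4 now uses the data. □

## 6 Limits of private boosting

Let $X_N$ be the vertices of a regular $2N$-gon centered at the origin. A *half-plane distribution* has its positives inside, and its negatives outside, an open half-plane bounded by a line through the origin. This family is closed under reweighting.

**Theorem 11** *(a) For $\alpha,\eta\in(0,1)$ and every $N$, there is an $(\alpha,0)$-private algorithm with sample size $O(1/(\alpha\eta^2))$ that is a weak ranker with AUC $\frac34-\eta$ for every half-plane distribution on $X_N$.*

*(b) For all $m,\alpha,\eta>0$ there is an $N$ such that every $(\alpha,\delta)$-private algorithm with sample size $m$ that outputs a comparator has expected AUC at most $\frac34+4m\delta+\eta$ on some half-plane distribution on $X_N$.*

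**Proof:** Write the vertices as $\pm w_x$ for $0\le x<N$, where $w_x$ has angle $\pi x/N$. Call $\{w_x\}$ and $\{-w_x\}$ the two arcs.

(a) Every half-plane is perfectly ranked by increasing $x$ on one arc and by decreasing $x$ on the other. There are two ways to assign these directions and two ways to put one arc above the other, giving four orders.

Let $q$ and $q'$ be the masses of the first arc under $\mathcal D^+$ and $\mathcal D^-$. The two orders with the correct directions have errors $q(1-q')$ and $(1-q)q'$. Their product is at most $1/16$, so one is at most $1/4$. Apply Lemma 2(a) to the four orders.

(b) Take $n$ from Lemma 7 with parameter $\eta/2$. Let $k\ge\max(3,4n/\eta)$ be an integer and $N=k^n$. Identify integers below $N$ with their strings of base-$k$ digits, most significant first. Let $z$ be a uniform string. For $i\in[n]$ and $s=\pm1$, define the random string
$$x(i,s)=(z_1,\dots,z_{i-1},\ z_i+s\bmod k,\ \text{fresh uniform digits}).\tag{3}$$
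With $s$ a uniform sign, let $\mu_i$ be the law of $s\,w_{x(i,s)}$ and $\nu_i$ the law of $s\,w_{x(i,-s)}$, given $z$.

Except with probability $2n/k\le\eta/2$, no digit of $z$ is 0 or $k-1$. Every $(\mu_H,\nu_H)$ is then a half-plane distribution, since the open half-plane to the left of $w_z$ contains $s\,w_x$ exactly when $s(x-z)>0$. Let $a$ be the algorithm's worst expected AUC on half-plane distributions. Lemma 7 gives $t$ and distinct $i,j>\ell=\max t$ with
$$F(t;i,j)\ge a-4m\delta-\eta.$$
It remains to show that $F(t;i,j)\le\frac34$.

Condition on $z_1,\dots,z_\ell$ and on the output $g$. The later digits of $z$ are still uniform, since $S_t$ does not depend on them. Write the test pair as $(s\,w_x,s'w_y)$ and put $r=\min(i,j)$. The signs $s,s'$ are independent and uniform. Given the signs, $(x,y)$ is uniform among pairs of strings that extend $z_1,\dots,z_\ell$, agree before position $r$, and satisfy
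$$x_r-y_r\equiv\begin{cases}s&\text{if }i<j,\\ s'&\text{if }i>j\end{cases}\pmod k.$$
Conditioned on $s'=-s$, this law is unchanged when the two test points are exchanged, so $g$ has mean $\frac12$. That event has probability $\frac12$, and therefore $F(t;i,j)\le\frac34$. □

Finally, we show why our boosters output comparators.

**Theorem 12** *For every integer $k\ge3$ and all $m,\alpha,\eta>0$, there is a family of distributions, closed under reweighting, with two properties. One algorithm, using no data, is a weak ranker with AUC $1-\frac2k$ for every member. Every $(\alpha,\delta)$-private algorithm with sample size $m$ that outputs a scoring function has expected AUC at most $1-\frac1k+4m\delta+\eta$ on some member.*

**Proof:** Take $n$ from Lemma 7 and let $X=\mathbf Z_k^n$. Given $z\in X$, call $x\ne z$ positive if $x_i=z_i+1$ at the first position where they differ, and negative if $x_i=z_i-1$ there. The family consists of all distributions supported on the positives and negatives of a single $z$.

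The weak ranker picks a uniform $d\in\mathbf Z_k$ and sorts lexicographically, with digit order $d<d+1<\dots<d+k-1$. At the first position where a positive and a negative differ, their difference is 1 or 2 modulo $k$. They are therefore misordered with probability at most $2/k$.

For the second property, let $z$ be uniform, and let $\mu_i$ and $\nu_i$ be the laws of $x(i,1)$ and $x(i,-1)$ from (3). By Lemma 7, it suffices to show that $F(t;i,j)\le1-\frac1k$ for distinct $i,j>\ell=\max t$.

Condition on $z_1,\dots,z_\ell$ and on the output, and put $r=\min(i,j)$. Extend $z_1,\dots,z_\ell$ uniformly to a prefix of length $r-1$. For each $d\in\mathbf Z_k$, let $y^d$ consist of this prefix, the digit $d$, and an independent uniform suffix. For uniform $d$, the pair $(y^{d+1},y^d)$ has the law of the test pair.

A scoring function either is constant on the cycle $y^0,\dots,y^{k-1}$ or strictly decreases somewhere along it. In both cases its comparator sums to at most $k-1$ over these $k$ pairs. □
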